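\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle_{\mathrm F}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{A Short Proof of Stable Convergence for Federated LQR with
Personalized Rollout Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the guarantees of Rostami, Talebi, and Kia for federated
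model-free learning of a linear quadratic regulator (LQR) gain under a
budget on rollouts. Their stable-convergence theorem says that, with high
probability, every gain used during learning is stabilizing and the cost
approaches a neighborhood of its minimum geometrically. We prove this
theorem from one convex-combination inequality along the update segment
and one application of Markov's inequality. The proof needs no bound on
the gradient, no estimate of the step length, and no union bound over
rounds. It therefore shows that one of the two step-size conditions in the
theorem can be deleted. The same argument multiplies the sampling part of
the error floor by $\mu\eta\le1$, where $\eta$ is the step size and $\mu$
is the gradient-domination constant. We also derive their optimal real and
integer rollout allocations from a single algebraic identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

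In model-free LQR learning, each policy update is computed from noisy
rollouts, and one bad update can destabilize the system. Rostami, Talebi,
and Kia~\cite{rtk} study this risk for a fleet of clients with unequal
process noise and a shared communication budget. They find the division of
the budget that minimizes the variance of the update
\cite[Theorem~1]{rtk}, bound the probability that one update fails
\cite[Theorem~2]{rtk}, and prove stability and convergence over $N$ rounds
\cite[Theorem~3]{rtk}. The last result is the main subject of this paper.

Its difficulty is a circularity. The bounds on the gradient error and on
the Hessian hold only in or near a sublevel set of the cost, and these
same bounds are needed to keep the iterates there. The proof
in~\cite{rtk} carries stability and the error bound through a joint
induction on the event that all errors are small, and it uses a gradient
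bound to keep each step short. It then splits the failure event by the
first large error, invokes the induction again, and adds $N$ conditional
probabilities.

Two observations remove most of this work. First, the sum of the squared
errors, stopped when the iterates leave the sublevel set, has a mean that
can be bounded before anything is known about the iterates. Second, a step
need not be short. Along the update segment, the optimality gap lies below
the chord joining its current value to its predicted next value, and this
alone keeps the segment in the sublevel set.

\textit{Related work.} Gradient domination for LQR is due to Fazel et
al.~\cite{fazel}; see also~\cite{bu}. Its combination with the descent
inequality goes back to Polyak~\cite{polyak,karimi}. For deterministic
gradient errors, Cassel and Koren~\cite{cassel} prove convergence to a
neighborhood under a step-length condition like that of~\cite{rtk}. Cui,
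Jiang, Sontag, and Braatz~\cite[Theorem~4.1]{cui} avoid such a condition,
for errors dominated by the gradient, by following the update ray until it
meets the boundary of a sublevel set. Our Lemma~\ref{lem:chord} is a
variant of their argument that allows the cost to increase. Stopping a
stochastic iteration at an exit time and controlling its accumulated noise
are also standard devices~\cite{malik,wojtowytsch}. Among recent analyses,
Song et al.~\cite{song} estimate separate failure probabilities for noise,
bias, and long steps, while Li and Xie~\cite{lixie} apply Azuma's
inequality to an auxiliary sequence. Both obtain guarantees of a different
form from the one considered here.

The square-root allocation is classical~\cite{neyman}. It follows from the
Cauchy--Schwarz inequality when the counts are
unconstrained~\cite{stuart}, and bounds on the counts are commonly handled
by the Karush--Kuhn--Tucker (KKT) conditions~\cite{wesolowski,rtk}. The
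greedy integer rule appears in~\cite{wright}. Our treatment of both is an
instance of Everett's multiplier principle~\cite{everett}.

We claim none of these devices as new, and the proofs in~\cite{rtk} are
already elementary. What we offer is a shorter argument that uses fewer
hypotheses and gives a stronger conclusion.

\textit{Contributions.} We keep the theorem numbering of~\cite{rtk} and
use none of its results.
\begin{itemize}
\item We prove the stable-convergence theorem with its original constants
and without its step-length condition (Lemma~\ref{lem:chord} and
Theorem~\ref{thm:convergence}).
\item On the same event, we obtain an error floor whose sampling part is
proportional to the step size (Corollary~\ref{cor:floor}).
\item We prove the allocation theorem and the optimality of the greedy
rule by checking signs in one identity (Theorem~\ref{thm:allocation} and
Lemma~\ref{lem:greedy}).
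\end{itemize}

Section~\ref{sec:problem} recalls the model,
Section~\ref{sec:allocation} treats the allocation, and
Section~\ref{sec:stability} treats stability and convergence. The
algorithm is unchanged, so we report no new simulations.

\section{The Federated LQR Model with Scalar Communication}
\label{sec:problem}

The setting is that of~\cite{rtk}. Each of $M$ clients applies the
feedback $u=-Kx$, with $K\in\R^{n_u\times n_x}$, to its own copy of a
linear system, which gives
\begin{equation}
 x^{(i)}_{t+1}=A_Kx^{(i)}_t+w^{(i)}_t,\qquad A_K=A-BK.
\end{equation}
The cost weights are $Q,R\succ0$. The stabilizing gains form the open set
$\cS=\{K:\rho(A_K)<1\}$, and learning starts from some $K_0\in\cS$.

\begin{assumption}[Process noise]
The disturbances of client $i$ form a centered i.i.d.\ sequence with
covariance $W_i\succeq0$, independent of the initial state. Disturbances
and initial states have finite fourth moments, and each rollout uses fresh
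randomness.
\end{assumption}

For $K\in\cS$, let $P_K$ solve $P_K=Q+K^\top RK+A_K^\top P_KA_K$. The
long-run average cost of client $i$ is $\tr(P_KW_i)$, so the fleet
objective is
\begin{equation}
 J(K)=\tr(P_K\bar W),\qquad \bar W=\frac1M\sum\nolimits_iW_i.
\end{equation}

\paragraph*{Scalar communication}
In round $k$, client $i$ runs $m_{i,k}$ pairs of finite rollouts. Pair $s$
measures the cost at the two gains $K_k\pm rU_{i,k,s}$, where $r>0$ and
$U_{i,k,s}$ is uniform on the unit Frobenius sphere. The client uploads
one scalar $d_{i,k,s}$, the difference of the two costs divided by $2r$.
The server knows the directions from a shared seed. It forms
$Z_{i,k,s}=n_un_x\,d_{i,k,s}U_{i,k,s}$ and sets
\begin{equation}
 \widehat G_k=\frac1M\sum_{i=1}^M\frac1{m_{i,k}}\sum_{s=1}^{m_{i,k}}Z_{i,k,s},
 \quad K_{k+1}=K_k-\eta_k\widehat G_k.
\end{equation}

\paragraph*{Variance of the update}
Let $\cH_k$ be the history before round $k$. It determines
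$K_0,\dots,K_k$, the counts $m_k=(m_{i,k})_i$, and $\eta_k$. Given
$\cH_k$, the estimates $Z_{i,k,s}$ are independent, and those of client
$i$ are identically distributed with total variance $V_{i,k}$. Put
$\overline G_k=\E[\widehat G_k\mid\cH_k]$ and
$\Xi_k=\widehat G_k-\overline G_k$. Then
\begin{equation}
 \E\big[\fro{\Xi_k}^2\mid\cH_k\big]=\cV_k(m_k),\quad
 \cV_k(m)=\frac1{M^2}\sum_{i=1}^M\frac{V_{i,k}}{m_i}.
 \label{eq:variance}
\end{equation}

\begin{problem}\label{prob:main}
Minimize $\cV_k(m)$ subject to $m_i\ge m_{\min}>0$ and $\sum_im_i\le S$,
and deduce stability and convergence from a bound on this variance.
\end{problem}

\section{Rollout Allocation under a Communication Budget}
\label{sec:allocation}

Fix a round, write $V_i=V_{i,k}$, and let $f(m)=\sum_iV_i/m_i$. For any
positive vectors $m,n$ and any $\lambda$,
\begin{equation}
\begin{split}
 f(m)-f(n)={}&\lambda\sum\nolimits_i(n_i-m_i)\\
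 &+\sum\nolimits_i\Big(\frac{V_i}{m_in_i}-\lambda\Big)(n_i-m_i).
\end{split}
\label{eq:identity}
\end{equation}
If $\lambda>0$, $n$ spends the whole budget, and $m$ is feasible, the
first term is nonnegative. To prove that $n$ is optimal, it then suffices
to check the sign of each summand in the second.

\begin{theorem}[Variance-optimal allocation]\label{thm:allocation}
Suppose that $S\ge Mm_{\min}$ and all $V_i>0$. There is a $\lambda>0$ for
which the counts
\begin{equation}
 m_i^\star=\max\big\{m_{\min},\sqrt{V_i/\lambda}\big\}
 \label{eq:counts}
\end{equation}
sum to $S$, and there is only one such $\lambda$ if $S>Mm_{\min}$. The
vector $m^\star$ is the unique minimizer in Problem~\ref{prob:main} over
real counts. If $\sqrt{V_i/\lambda}\ge m_{\min}$ for all $i$, then
$m_i^\star=S\sqrt{V_i}/\sum_j\sqrt{V_j}$ and
\begin{equation}
 \cV_k(m^\star)=\frac{(\sum_i\sqrt{V_i})^2}{M^2S}
 \le\frac{\sum_iV_i}{MS}=\cV_k(m^{\rm eq}),
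 \label{eq:optimum}
\end{equation}
where $m_i^{\rm eq}=S/M$. Equality holds exactly when the $V_i$ are all
equal.
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, uses neither compactness nor
derivatives nor the KKT conditions.

\subsection{Integer Allocation}

Let $S$ and $m_{\min}$ be integers. The greedy rule starts from
$m_i=m_{\min}$. Until the budget is spent, it adds one pair to a client
that maximizes $\rho_i(m_i)=V_i/(m_i(m_i+1))$.

\begin{lemma}[Optimality of the greedy rule]\label{lem:greedy}
If $S\ge Mm_{\min}$ and all $V_i>0$, the output $n$ of the greedy rule
minimizes $f$ over the feasible integer vectors.
\end{lemma}
\begin{proof}
Take $\lambda=\max_i\rho_i(n_i)$. The largest $\rho_i$ never increases
while the rule runs, so $\rho_i(n_i-1)\ge\lambda$ whenever $n_i>m_{\min}$.
Let $m$ be a feasible integer vector. If $m_i>n_i$, then
$V_i/(m_in_i)\le\rho_i(n_i)\le\lambda$. If $m_i<n_i$, then
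$V_i/(m_in_i)\ge\rho_i(n_i-1)\ge\lambda$. Hence the right side
of~\eqref{eq:identity} is nonnegative.
\end{proof}

\section{Stability and Convergence without a Step-Length Condition}
\label{sec:stability}

This section answers the second part of Problem~\ref{prob:main}. Proofs
that do not follow their statements are in Appendix~\ref{app:proofs}.

\subsection{Stability of a Single Update}

For completeness we record the one-round bound of~\cite{rtk}. We have
nothing to add to its two-line proof, and it is not used below.

\begin{theorem}[One-round stability]\label{thm:stability}
Suppose that $\cS$ contains the closed ball of radius $d_k$ about $K_k$,
and that $\tau_k=(d_k-r)/\eta_k-\fro{\overline G_k}>0$. Given $\cH_k$, all
gains within distance $r$ of $K_{k+1}$ are stabilizing with probability at
least $1-\cV_k(m_k)/\tau_k^2$.
\end{theorem}

\subsection{Convergence to an Accuracy Neighborhood}

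From now on $\bar W\succ0$. For $K\in\cS$, let $\Sigma_K$ solve
$\Sigma_K=\bar W+A_K\Sigma_KA_K^\top$. The following facts are
known~\cite{fazel,bu} and are quoted in~\cite{rtk}. We include their usual
proof in the appendix only to be self-contained.

\begin{proposition}[Geometry of the LQR cost]\label{prop:lqr}
The cost $J$ is smooth on $\cS$, has compact sublevel sets, and has a
unique minimizer $K^\star$. With $J^\star=J(K^\star)$ and
$\Delta(K)=J(K)-J^\star$, every $K\in\cS$ satisfies
\begin{equation}
 \fro{\nabla J(K)}^2\ge2\mu_0\Delta(K),\quad
 \mu_0=\frac{2\lambda_{\min}(R)\lambda_{\min}(\bar W)^2}
            {\|\Sigma_{K^\star}\|_2}.
 \label{eq:pl}
\end{equation}
\end{proposition}

We use the constants of~\cite{rtk}. Fix $c>J^\star$ with $c\ge J(K_0)$,
and put $\cC=\{K\in\cS:J(K)\le c\}$. Let $\cC_d$ be the compact set of
gains within Frobenius distance $d$ of $\cC$, where $d>r$ is assumed to
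satisfy $\cC_d\subset\cS$. Let $L$ bound the operator norm of the Hessian
of $J$ on $\cC_d$, and fix $0<\mu\le\min\{\mu_0,L\}$. The step size is a
constant $\eta$ with $0<\eta\le1/L$, so that
\[
 q=1-\mu\eta\in[0,1).
\]

The next lemma is the whole deterministic part of the argument.

\begin{lemma}[Chord bound]\label{lem:chord}
Let $K\in\cC$, let $g=\nabla J(K)$, and let $\widehat G$ be any matrix
such that
\[
 y:=q\,\Delta(K)+\tfrac\eta2\fro{\widehat G-g}^2\le c-J^\star.
\]
Then $K-\eta\widehat G\in\cC$ and $\Delta(K-\eta\widehat G)\le y$.
\end{lemma}
\begin{proof}
Take the largest $t\in[0,\eta]$ for which the segment from $K$ to
$K'=K-t\widehat G$ lies in $\cC_d$. Taylor's formula with $tL\le1$,
followed by~\eqref{eq:pl}, gives
\begin{align*}
 \Delta(K')&\le\Delta(K)-t\inner{g}{\widehat G}+\tfrac t2\fro{\widehat G}^2\\
 &=\Delta(K)+\tfrac t2\big(\fro{\widehat G-g}^2-\fro g^2\big)\\
 &\le\big(1-\tfrac t\eta\big)\Delta(K)+\tfrac t\eta\,y\;\le\;c-J^\star.
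\end{align*}
Thus $K'\in\cC$, so $K'$ is interior to $\cC_d$, and maximality forces
$t=\eta$.
\end{proof}

Write $\Delta_k=\Delta(K_k)$, and let $b_k=\overline G_k-\nabla J(K_k)$ be
the bias of the update.

\begin{theorem}[Stable convergence]\label{thm:convergence}
Let $N\ge1$ and $0<\delta<1$. For each $k<N$, assume that
\begin{equation}
 \fro{b_k}\le\bar b,\quad\cV_k(m_k)\le\bar v
 \quad\text{whenever }K_0,\dots,K_k\in\cC.
 \label{eq:oracle}
\end{equation}
Set $s_N=\sqrt{N\bar v/\delta}$ and $R_N=(\bar b+s_N)^2/(2\mu)$, and
suppose that $R_N\le c-J^\star$. Then, with probability at least
$1-\delta$, the gains $K_0,\dots,K_N$ belong to $\cC$, every gain within
distance $r$ of one of them is stabilizing, and
\begin{equation}
 \Delta_k\le q^k\Delta_0+(1-q^k)R_N,\qquad0\le k\le N.
 \label{eq:bound}
\end{equation}
\end{theorem}

This contains \cite[Theorem~3]{rtk}, which concludes
$\Delta_k\le q^k\Delta_0+R_N$ under the additional hypothesis
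\begin{equation}
 \eta\le\frac{d-r}{G+\bar b+s_N},\qquad G\ge\max_{\cC}\fro{\nabla J}.
 \label{eq:extra}
\end{equation}

\begin{remark}[What is removed]
Both proofs use Taylor's formula, gradient domination, and Markov's
inequality. The proof in~\cite{rtk} also needs the constant $G$, the
condition~\eqref{eq:extra} with its step-length estimate, and a
decomposition of the failure event into $N$ pieces whose probabilities are
bounded with the help of the convergence induction. None of these appears
here, and the probability estimate does not refer to the descent argument.
A reader content with~\eqref{eq:extra} can shorten the proof further: each
step then has length at most $d$ on the event~\eqref{eq:energy} below, so
$t=\eta$ in Lemma~\ref{lem:chord} from the outset.
\end{remark}

A union bound controls the largest squared error by $s_N^2$. Our proof
controls the \emph{sum} of the squared errors by the same number, which
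gives a smaller floor on the same event.

\begin{corollary}[Floor proportional to the step size]\label{cor:floor}
Assume~\eqref{eq:oracle}, and put
\[
 R_N'=\frac{(\bar b+\sqrt{\mu\eta}\,s_N)^2}{2\mu}\le R_N.
\]
If $R_N\le c-J^\star$ or $\Delta_0+R_N'\le c-J^\star$, then, with
probability at least $1-\delta$, we have $K_k\in\cC$ and
$\Delta_k\le q^k\Delta_0+R_N'$ for all $0\le k\le N$.
\end{corollary}

To see the effect on communication, take $\bar v=a/S$ and
$0<\varepsilon<2\Delta_0$. Suppose that $\bar b<\sqrt{\mu\varepsilon}$ and
that there is a margin $\Delta_0+\varepsilon/2\le c-J^\star$. For
$N=\lceil\log(2\Delta_0/\varepsilon)/(\mu\eta)\rceil$ we have
$q^N\Delta_0\le\varepsilon/2$ and
$\mu\eta N\le1+\log(2\Delta_0/\varepsilon)$. Any per-round budget
\begin{equation}
 S\ge\frac{a\,\big(1+\log(2\Delta_0/\varepsilon)\big)}
          {\delta\,(\sqrt{\mu\varepsilon}-\bar b)^2}
\end{equation}
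therefore gives $R_N'\le\varepsilon/2$, and so $\Delta_N\le\varepsilon$
with probability at least $1-\delta$. The budget in
\cite[Corollary~3(iii)]{rtk} needs no such margin, but it has the factor
$N$ in place of $1+\log(2\Delta_0/\varepsilon)$.

\section{Conclusion}

We have derived stable convergence of federated LQR learning from a chord
bound along each update and a single estimate of the stopped sum of
squared errors. The argument removes the step-length condition and lowers
the sampling floor. The allocation enters only through the variance bound
$\bar v$, and the optimal counts follow from one identity. As
in~\cite{rtk}, the guarantee covers a finite horizon, and the floor
depends on the confidence through $1/\delta$.

\appendices
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:allocation}]
The sum of the counts~\eqref{eq:counts} is continuous in $\lambda$, is
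unbounded as $\lambda\downarrow0$, and equals $Mm_{\min}$ for large
$\lambda$. It therefore takes the value $S$. Use such a $\lambda$
in~\eqref{eq:identity}, with $n=m^\star$ and any feasible $m$. If
$m_i>n_i$, then $V_i/(m_in_i)<V_i/n_i^2\le\lambda$. If $m_i<n_i$, then
$n_i>m_{\min}$, so $V_i/(m_in_i)>V_i/n_i^2=\lambda$. Hence
$f(m)>f(m^\star)$ unless $m=m^\star$.

If $S>Mm_{\min}$, some $m_i^\star$ exceeds $m_{\min}$, and this determines
$\lambda=V_i/(m_i^\star)^2$. If all $\sqrt{V_i/\lambda}\ge m_{\min}$, the
counts are proportional to $\sqrt{V_i}$, and substitution gives the two
equalities in~\eqref{eq:optimum}. The inequality and its equality case
hold because $m^{\rm eq}$ is feasible and the minimizer is unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
As in~\cite{rtk}, $\fro{\Xi_k}\le\tau_k$ implies
$\fro{K_{k+1}-K_k}\le d_k-r$. Apply Markov's inequality to
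$\fro{\Xi_k}^2$, using~\eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lqr}]
On $\cS$, the matrices $P_K$ and $\Sigma_K$ are rational functions of $K$
without poles, so $J$ is smooth. The two Lyapunov equations give
$J(K)=\tr(\Sigma_K(Q+K^\top RK))$. Since
$\Sigma_K=\sum_{t\ge0}A_K^t\bar W(A_K^t)^\top\succeq\bar W$ and
$\fro{A_K^t}\ge\rho(A_K)^t$,
\[
 J(K)\ge\lambda_{\min}(\bar W)\Big(\frac{\lambda_{\min}(Q)}{1-\rho(A_K)^2}
 +\lambda_{\min}(R)\fro K^2\Big).
\]
On a sublevel set, therefore, $K$ is bounded and $\rho(A_K)$ is bounded
away from $1$. Such sets are compact, and a minimizer $K^\star$ exists.

For $K,K'\in\cS$, put $X=K'-K$, $H=R+B^\top P_KB$, and
$E=RK-B^\top P_KA_K$. Expanding $A_{K'}=A_K-BX$ gives
\begin{align*}
 \Phi:={}&Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K\\
 ={}&X^\top E+E^\top X+X^\top HX.
\end{align*}
The first expression and the equation for $\Sigma_{K'}$ give
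\begin{equation}
 J(K')-J(K)=\tr(\Sigma_{K'}\Phi).
 \label{eq:difference}
\end{equation}
Letting $X\to0$ shows that $\nabla J(K)=2E\Sigma_K$. At a minimizer $E=0$,
so~\eqref{eq:difference} is positive for $X\ne0$, which proves uniqueness.
For general $K$, completing the square gives
$\Phi\succeq-E^\top H^{-1}E\succeq-E^\top E/\lambda_{\min}(R)$. Taking
$K'=K^\star$ in~\eqref{eq:difference}, we obtain
\[
 \Delta(K)\le\frac{\|\Sigma_{K^\star}\|_2\fro E^2}{\lambda_{\min}(R)}
 \le\frac{\|\Sigma_{K^\star}\|_2\fro{\nabla J(K)}^2}
         {4\lambda_{\min}(R)\lambda_{\min}(\bar W)^2},
\]
which is~\eqref{eq:pl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $T$ be the first $k\le N$ with $K_k\notin\cC$, or $T=N$ if there is
none. The event $\{k<T\}$ is determined by $\cH_k$, so
\eqref{eq:variance} and~\eqref{eq:oracle} give
$\E\sum_{k<T}\fro{\Xi_k}^2\le N\bar v$. By Markov's inequality, with
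probability at least $1-\delta$,
\begin{equation}
 \sum\nolimits_{k<T}\fro{\Xi_k}^2\le s_N^2.
 \label{eq:energy}
\end{equation}
Fix such an outcome. For $k<T$, the gradient error $b_k+\Xi_k$ has squared
norm at most $2\mu R_N$. The number $y$ in Lemma~\ref{lem:chord} is thus
at most $q\Delta_k+(1-q)R_N\le c-J^\star$, and the lemma gives
\[
 K_{k+1}\in\cC,\qquad\Delta_{k+1}-R_N\le q(\Delta_k-R_N).
\]
The first relation shows that $K_T\in\cC$, so $T=N$. Iterating the second
gives~\eqref{eq:bound}. Gains within distance $r<d$ of $\cC$ are
stabilizing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Fix an outcome satisfying~\eqref{eq:energy}, whose probability was bounded
using only~\eqref{eq:oracle}. Set $y_0=\Delta_0$ and
$y_{k+1}=qy_k+\frac\eta2\fro{b_k+\Xi_k}^2$ for $k<T$. The weights
$q^{k-1-j}$, $j<k$, are at most $1$ and sum to at most $1/(\mu\eta)$. For
$k\le T$, the triangle inequality in the weighted $\ell^2$ norm gives
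\begin{align*}
 y_k-q^k\Delta_0&=\frac\eta2\sum\nolimits_{j<k}q^{k-1-j}\fro{b_j+\Xi_j}^2\\
 &\le\frac\eta2\Big(\frac{\bar b}{\sqrt{\mu\eta}}+s_N\Big)^2=R_N'.
\end{align*}
Bounding each squared error by $2\mu R_N$ instead gives
$y_k\le q^k\Delta_0+(1-q^k)R_N$. Under either hypothesis, then,
$y_k\le c-J^\star$ for all $k\le T$. Successive applications of
Lemma~\ref{lem:chord} give $K_k\in\cC$ and $\Delta_k\le y_k$ for these
$k$. In particular $K_T\in\cC$, so $T=N$.
\end{proof}

\end{document}
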